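\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UP}{\mathcal{U}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\LIN}{\mathit{LIN}}
\newcommand{\LP}{\mathit{LP}}
\newcommand{\ve}{\mathbf{e}}

\title{Bayesian Agency: A Worst-Case Optimal Algorithm\\ for Every Reward--Cost Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal offers a single contract to an agent whose type and action are both hidden. Optimal contracts are \textsf{NP}-hard to approximate in this model, so the natural benchmark is the best \emph{tractable} contract. We identify this benchmark in the worst-case sense. The \emph{profile} of an instance is the distribution, over types, of the expected rewards and costs of the actions. We give one polynomial-time algorithm with the following property. Unless $\mathsf{P}=\mathsf{NP}$, it achieves every guarantee that any polynomial-time algorithm achieves, provided that the guarantee depends only on the profile and, continuously and monotonically, on the optimal utility. The algorithm scores the outcomes with a linear program and then optimizes four parameters. Its optimality comes from a reduction that turns every integrality gap of the program into \textsf{NP}-hardness for instances with the same profile.

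We then determine how much can be gained over \emph{linear contracts} when the agent has $n$ actions and rewards and costs lie in $[0,1]$. For a multiplicative factor $\rho$, the worst-case additive loss of linear contracts is $e^{-\rho}/\rho$. Unless $\mathsf{P}=\mathsf{NP}$, the least additive loss attainable in polynomial time is asymptotic, as $\rho\to\infty$, to $\frac{n-2}{n-1}\,e^{-\rho}/\rho$ for $n\ge3$ and to $e^{-\rho-1}/\rho^2$ for $n=2$. This answers a question of Castiglioni, Marchesi, and Gatti on agents with few actions.
\end{abstract}

\section{Introduction}

In a \emph{principal-agent} problem, an agent takes a costly action that the principal cannot see. The principal observes a random outcome of the action, collects a reward, and pays the agent according to a \emph{contract} announced in advance. In the \emph{Bayesian} version, the agent also has a private type, which determines her costs and her outcome distributions.

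An outcome may contain much more than the reward. A platform that hires a worker, for example, sees completion times, ratings, and activity logs. Such data can reveal both effort and type, and a good contract should use them. However, working out how to use them is computationally hard.

For this reason, \citet{CMG21} proposed to compare simple contracts with \emph{tractable} ones, namely those computable in polynomial time. They proved that a linear contract, which pays a fixed share of the reward, always earns $\OPT/\rho-2^{-\Omega(\rho)}$, and that earning $\OPT/\rho-2^{-\omega(\rho)}$ is \textsf{NP}-hard. This locates the tractable benchmark up to a constant in the exponent, in the worst case over all instances. It does not say what the best efficient algorithm is, or what can be achieved when the rewards and costs differ from those in the reduction. In particular, the reduction needs more and more actions as $\rho$ grows, and the case of few actions was left open.

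\subsection{Original Contributions}

We give an algorithm that is worst-case optimal for all structures of rewards and costs at once. The \emph{profile} of an instance is the distribution of the table listing the expected reward and the cost of each action for a random type. It records the economic stakes and omits what the outcomes reveal about the agent.

Section~\ref{sec:alg} presents the algorithm. It solves a linear relaxation in which each type's payments may be replaced by a lottery with the same mean. The solution assigns a \emph{score} to each outcome. The algorithm then optimizes over a four-parameter family of contracts that are bilinear in the reward and the score.

Section~\ref{sec:hard} contains our main results. Fix \emph{any} instance $I$, and let $\LP(I)$ be the value of its relaxation. Theorem~\ref{thm:gap} shows that, among instances with the same profile as $I$, it is \textsf{NP}-hard to distinguish
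\[
\OPT\ge \LP(I)-\epsilon \qquad\text{from}\qquad \OPT\le \OPT(I)+\epsilon .
\]
Theorem~\ref{thm:opt} deduces that, unless $\mathsf P=\mathsf{NP}$, our algorithm achieves every guarantee achievable in polynomial time. Here a guarantee may depend arbitrarily on the profile, and it is a continuous non-decreasing function of $\OPT$. This covers constant multiplicative factors, additive losses, and their combinations, on any class of instances described in terms of expected rewards and costs. It does not cover bounds that depend on the number of types or outcomes.

These theorems reduce questions about efficient algorithms to inequalities about one linear program. Section~\ref{sec:few} uses them to study agents with $n$ actions. Unless $\mathsf P=\mathsf{NP}$, the least $g$ for which $\OPT/\rho-g$ can be guaranteed behaves as follows for $\rho\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
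\begin{tabular}{l|cc}
 & $n=2$ & $n\ge 3$\\ \hline
Linear contracts & $e^{-\rho}/\rho$ & $e^{-\rho}/\rho$\\
Tractable contracts & $(1+o(1))\,e^{-\rho-1}/\rho^2$ & $(1+o(1))\,\frac{n-2}{n-1}\,e^{-\rho}/\rho$
\end{tabular}
\end{center}
Our non-asymptotic bounds show that tractable contracts strictly beat linear ones for every fixed $n\ge2$ and $\rho>1$. They also show that no constant multiplicative approximation is tractable, even with two actions. Finally, we separate two actions from three in a second way. With two actions, if some contract earns the first-best welfare up to $\epsilon$, then our algorithm earns it up to $3\epsilon^{1/3}$. With three actions and the same promise, earning it up to $1/6$ is \textsf{NP}-hard for every $\epsilon>0$.

\subsection{Related Works}

Linear contracts have been justified by their robustness \citep{Car15} and by their approximation guarantees \citep{DRT19,ADLT23}. The works closest to ours are \citet{CMG21}, discussed above, and \citet{GSW21}. The latter prove \textsf{APX}-hardness with five actions and bound the loss of linear contracts in terms of the numbers of actions and types. Both papers solve instances with a constant number of outcomes in polynomial time, and we use this as a subroutine. Later work studies menus of contracts \citep{CMG22,GHWX22} and single-dimensional types \citep{ADT21,CCLXZ25,BCC25}. To our knowledge, none of these works gives an algorithm and a hardness result that match exactly for single contracts in the general model.

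The form of our main result follows \citet{Rag08}, who showed that a semidefinite program is optimal for every constraint satisfaction problem under the Unique Games Conjecture. The idea of compressing an instance according to the relaxed solution and then solving the compressed instance exactly is due to \citet{RS09}. Those results concern bounded arity and finite domains, whereas each of our types depends on arbitrarily many unbounded payments. Our reduction starts from ordinary \textsf{LABEL-COVER}. Its use of many neighbors and of random partitions of the labels descends from \citet{Fei98}; see also \citet{BFF21}. Showing that a spread-out solution behaves like its average is a familiar step in such reductions, for example in \citet{GRSW16}.

We also borrow two tools from contract theory. Lemma~\ref{lem:perturb} is the linearization argument of \citet{DRT21}. Lemma~\ref{lem:envelope} extends an identity that \citet{GSW21} use for linear contracts.

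\section{Preliminaries}

Section~\ref{sec:model} recalls the model of \citet{CMG21}, Section~\ref{sec:contracts} fixes the notation for contracts, and Section~\ref{sec:guar} defines the guarantees that we compare.

\subsection{The Bayesian Principal-Agent Problem}\label{sec:model}

An instance $I$ has a finite set $\Theta$ of types with a prior $\mu$, a set $A$ of $n$ actions, and a set $\Omega$ of $m$ outcomes. Outcome $\omega$ has reward $r_\omega\in[0,1]$. If type $\theta$ takes action $a$, she bears a cost $c_{\theta,a}\in[0,1]$, and outcome $\omega$ occurs with probability $F_{\theta,a,\omega}$. Some action $a_0$ has zero cost for all types, which ensures participation. All data are rational and listed explicitly.

We regard $F_\theta$ as an $n\times m$ matrix, so that $R_\theta\coloneqq F_\theta r$ is the vector of expected rewards. The \emph{first-best welfare} is
\[
W(I)\coloneqq\sum_\theta\mu_\theta\max_a\,(R_{\theta,a}-c_{\theta,a}).
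\]

\begin{definition}
The \emph{profile} of $I$ is the distribution of $(R_{\theta,a},c_{\theta,a})_{a\in A}$ for $\theta\sim\mu$.
\end{definition}

\subsection{Contracts}\label{sec:contracts}

A contract is a vector $p\in\R_+^\Omega$ of payments. It presents type $\theta$ with the vector $x=F_\theta p\in\R_+^A$ of expected payments. The agent takes an action $a$ maximizing $x_a-c_{\theta,a}$, with ties resolved in the principal's favor. The principal then obtains $\UP_\theta(x)\coloneqq R_{\theta,a}-x_a$. This defines $\UP_\theta$ on all of $\R_+^A$, in terms of the type's expected rewards and costs alone. The utility of the contract is
\[
\UP_I(p)\coloneqq\sum_\theta\mu_\theta\,\UP_\theta(F_\theta p).
\]
Its maximum over all contracts is $\OPT(I)$, and its maximum over the \emph{linear} contracts $p=\alpha r$, $\alpha\in[0,1]$, is $\LIN(I)$. We have $0\le\LIN\le\OPT\le W\le1$, where we omit $I$ when it is clear.

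An optimal contract always exists, and it can be computed in polynomial time when $m$ is constant \citep[Theorem~9]{CMG21}.

\subsection{Approximation Guarantees of Algorithms}\label{sec:guar}

\begin{definition}\label{def:guar}
A \emph{guarantee} consists of a set $\mathcal C$ of profiles and, for each $\mathcal P\in\mathcal C$, a continuous non-decreasing function $\psi_{\mathcal P}:\R\to\R$. An algorithm \emph{achieves} it if, on every instance $I$ with a profile $\mathcal P\in\mathcal C$, it returns a contract of utility at least $\psi_{\mathcal P}(\OPT(I))$.
\end{definition}

For example, $\mathcal C$ may contain the profiles with $n$ actions, or those with type-independent costs, or just one profile. The choice $\psi_{\mathcal P}(t)=t/\rho-g$ gives the \emph{$(\rho,g)$-bi-approximations} of \citet{CMG21}. Algorithms are deterministic throughout.

\section{A Tractable Contract}\label{sec:alg}

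Section~\ref{sec:lp} introduces the relaxation, and Section~\ref{sec:round} turns its solution into a contract.

\subsection{The Lottery Relaxation}\label{sec:lp}

We let the principal choose a contract $q$ and then replace each payment vector $F_\theta q$ by a lottery over payment vectors with mean $F_\theta q$. The agent sees the realized vector before acting. Grouping the realizations by the action that they induce gives the following program, which is a disjunctive formulation in the sense of \citet{Bal98}. Its variables are $q\in\R_+^\Omega$, a probability distribution $y_\theta$ over $A$ for each type, and vectors $z^{\theta,a}\in\R_+^A$.
\begin{subequations}\label{lp}
\begin{align}
\max\quad&\sum_{\theta}\mu_\theta\sum_{a}\big(y_{\theta,a}R_{\theta,a}-z^{\theta,a}_a\big)\\
\text{s.t.}\quad&\sum_a z^{\theta,a}=F_\theta q&&\forall\theta\in\Theta\label{lp:mean}\\
&z^{\theta,a}_a-y_{\theta,a}c_{\theta,a}\ge z^{\theta,a}_b-y_{\theta,a}c_{\theta,b}&&\forall\theta\in\Theta,\ \forall a,b\in A.\label{lp:ic}
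\end{align}
\end{subequations}
We denote its value by $\LP(I)$. A solution may have $y_{\theta,a}=0$ and $z^{\theta,a}\ne0$, in which case it is not a lottery. As with randomized menus \citep{GHWX22}, a small perturbation removes this defect.

\begin{lemma}\label{lem:lp}
Every instance satisfies $\OPT\le\LP\le W$. Moreover, for every $\epsilon>0$ there are a contract $q$, distributions $y_\theta$ over $A$, and vectors $x^{\theta,a}\in\R_+^A$, all rational, such that every $F_\theta q$ has positive entries and
\[
\sum_a y_{\theta,a}\,x^{\theta,a}=F_\theta q\quad\forall\theta\in\Theta,
\qquad
\sum_\theta\mu_\theta\sum_a y_{\theta,a}\,\UP_\theta(x^{\theta,a})\ge\LP-\epsilon .
\]
\end{lemma}

\begin{proof}
Given a contract $p$, set $q=p$, concentrate $y_\theta$ on the action chosen by $\theta$, and set $z^{\theta,a}=y_{\theta,a}F_\theta p$. This solution is feasible and has value $\UP_I(p)$. Constraint~\eqref{lp:ic} with $b=a_0$ gives $z^{\theta,a}_a\ge y_{\theta,a}c_{\theta,a}$, so $\LP\le W$.

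Next, consider the solution in which all $q_\omega$ and $y_{\theta,a}$ equal $1/n$, while $z^{\theta,a}$ is $1/n$ in coordinate $a$ and zero elsewhere. It is feasible because costs lie in $[0,1]$, and its value is at least $-1$. Mix it into a rational optimal solution with a positive rational weight at most $\min\{1,\epsilon/2\}$. The mixture has value at least $\LP-\epsilon$, and its $q$ and $y$ are positive. Put $x^{\theta,a}\coloneqq z^{\theta,a}/y_{\theta,a}$. By~\eqref{lp:ic}, action $a$ is a best response to $x^{\theta,a}$, so $\UP_\theta(x^{\theta,a})\ge R_{\theta,a}-x^{\theta,a}_a$. The claim follows.
\end{proof}

\subsection{Rounding through Four Outcomes}\label{sec:round}

Algorithm~\ref{alg} replaces each outcome by two independent coins. The bias of the first is the reward, and the bias of the second is the score. It solves the resulting four-outcome instance exactly, and pays the expected value of that solution over the coins. The output is a deterministic contract, whose utility we denote by $\ALG(I)$.

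\begin{algorithm}[h]
\caption{Contract for an instance $I$}\label{alg}
\begin{enumerate}
\item Find an optimal solution of Program~\eqref{lp}, with contract $q$. Let $Z\coloneqq\max\{1,\|q\|_\infty\}$, and define the \emph{score} $\hat q\coloneqq q/Z$.
\item For each $\omega$, let $G_\omega$ be the distribution of a pair $(i,j)\in\{0,1\}^2$ of independent bits with means $r_\omega$ and $\hat q_\omega$.
\item Let $\hat I$ have the types, prior, actions, and costs of $I$. Its outcomes are the four pairs $(i,j)$, with reward $i$ and probabilities $\hat F_{\theta,a,(i,j)}\coloneqq\sum_\omega F_{\theta,a,\omega}\,G_\omega(i,j)$.
\item Compute an optimal contract $\beta$ for $\hat I$, and return $p_\omega\coloneqq\sum_{i,j}G_\omega(i,j)\,\beta_{ij}$.
\end{enumerate}
\end{algorithm}

The next theorem says that any loss of the algorithm on $I$ appears as an integrality gap of $\hat I$.

\begin{theorem}\label{thm:alg}
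Algorithm~\ref{alg} runs in polynomial time. The instance $\hat I$ has the same profile as $I$, and
\[
\ALG(I)=\OPT(\hat I)\ge\LIN(I),\qquad \LP(\hat I)\ge\OPT(I).
\]
\end{theorem}

\begin{proof}
Program~\eqref{lp} has polynomial size and $\hat I$ has four outcomes, which gives the running time. The bit $i$ has mean $r_\omega$ under $G_\omega$, so expected rewards are preserved. Hence $I$ and $\hat I$ have the same functions $\UP_\theta$, the same profile, and the same value of $\LIN$. The output satisfies $F_\theta p=\hat F_\theta\beta$ for all $\theta$, so $\ALG(I)=\OPT(\hat I)$.

Finally, the contract $q'_{ij}\coloneqq Zj$ satisfies $\hat F_\theta q'=F_\theta q$. Keeping $y$ and $z$ unchanged shows that $\LP(\hat I)\ge\LP(I)\ge\OPT(I)$.
\end{proof}

\section{The Exact Limits of Tractable Contracts}\label{sec:hard}

We now show that no efficient algorithm overcomes an integrality gap. Section~\ref{sec:tools} prepares two lemmas, Section~\ref{sec:red} gives the reduction, and Section~\ref{sec:optimal} concludes that Algorithm~\ref{alg} is optimal.

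\subsection{Label Cover and Two Lemmas}\label{sec:tools}

\begin{definition}[\textsf{LABEL-COVER}]
An instance consists of a bipartite graph $(U,V,E)$, a finite alphabet $\Sigma$, and a map $\Pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\pi:U\cup V\to\Sigma$ \emph{satisfies} $e=(u,v)$ if $\Pi_e(\pi(u))=\pi(v)$. The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling.
\end{definition}

\begin{theorem}[\citealp{ALMSS98,Raz98}]\label{thm:lc}
For every $\xi>0$ there is an alphabet $\Sigma$ for which it is \textsf{NP}-hard to distinguish \textsf{LABEL-COVER} instances of value $1$ from those of value at most $\xi$.
\end{theorem}

Given an integer $B\ge2$, we sample a \emph{view} $\ve=(e_1,\dots,e_k)$ as follows.
\begin{enumerate}
\item Choose $k$ uniformly from $\{B^2,B^4,\dots,B^{2B}\}$.
\item Independently, choose $v\in V$ with probability proportional to its degree.
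\item Choose the edges $e_i=(u_i,v)$ independently and uniformly among those incident to $v$.
\end{enumerate}
Conditioned on $k$, each $e_i$ is uniform in $E$. For $f:U\times\Sigma\to\R_+$, an edge $e=(u,v)$, and a view $\ve$, define vectors in $\R_+^\Sigma$ by
\[
f_e(\tau)\coloneqq\sum_{\sigma:\,\Pi_e(\sigma)=\tau}f(u,\sigma),\qquad f_\ve\coloneqq\frac1k\sum_{i=1}^k f_{e_i}.
\]

The first lemma shows that $f_\ve$ is usually spread over many labels when the value is small. In the reduction, $f$ describes payments, so we control only its mean. With one fixed $k$, the principal could put mass $k$ on a $1/k$ fraction of the nodes and create large fluctuations. Choosing $k$ at random prevents this.

\begin{lemma}\label{lem:spread}
Let $C\ge1$ and $\delta\in(0,1)$, and let $B\ge 11C/\delta^3$ be an integer. Suppose that the \textsf{LABEL-COVER} instance has value at most $B^{-4B}$. Then every $f\ge0$ with $\E\|f_\ve\|_1\le C$ satisfies $\Pr[\|f_\ve\|_2>\delta]\le\delta$.
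\end{lemma}

\begin{proof}
Let $M_u\coloneqq\sum_\sigma f(u,\sigma)$. For a uniform edge $e=(u,v)$ we have $\|f_e\|_1=M_u$ and $\E M_u\le C$. Given $k$, call $e$ \emph{light} if $M_u\le k/B$, \emph{heavy} if $M_u>kB$, and \emph{medium} otherwise. Let $f_\ve^{\rm light}$ and $f_\ve^{\rm med}$ be the contributions of the light and the medium edges to $f_\ve$.

By Markov's inequality and a union bound, the view contains a heavy edge with probability at most $C/B$. The intervals $(k/B,kB]$ are disjoint for the $B$ possible values of $k$, so $\E\|f_\ve^{\rm med}\|_1\le C/B$.

For the light edges, condition on $k$. Let $g_e\coloneqq f_e$ if $e$ is light, and $g_e\coloneqq0$ otherwise. Then
\[
\E\|f_\ve^{\rm light}\|_2^2\le\frac1k\,\E\|g_{e_1}\|_2^2+\E\langle g_{e_1},g_{e_2}\rangle .
\]
The first term is at most $C/B$, because $\|g_e\|_2^2\le(k/B)M_u$.

To bound the second term, we construct a random labeling. Give $u$ the label $\sigma$ with probability $f(u,\sigma)/M_u$, or a uniform label if $M_u=0$. For $e=(u,v)$, let $\nu_e$ be the distribution of the image of this label under $\Pi_e$. Independently, give each $v$ a fresh sample from $\nu_{e'}$, where $e'$ is a uniform edge at $v$. The expected fraction of satisfied edges is $\E\langle\nu_{e_1},\nu_{e_2}\rangle$, which is therefore at most $B^{-4B}$. Since $0\le g_e\le(k/B)\nu_e$ and $k\le B^{2B}$, the second term is at most $B^{-2}\le C/B$.

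If $\|f_\ve\|_2>\delta$, then there is a heavy edge, or $\|f_\ve^{\rm med}\|_1>\delta/2$, or $\|f_\ve^{\rm light}\|_2>\delta/2$. These events have total probability at most
\[
\frac CB+\frac{2C}{B\delta}+\frac{8C}{B\delta^2}\le\frac{11C}{B\delta^2}\le\delta.\qedhere
\]
\end{proof}

The function $\UP_\theta$ is discontinuous. The second lemma, essentially due to \citet{DRT21}, absorbs small changes in payments by giving the agent a small share of the reward.

\begin{lemma}\label{lem:perturb}
For every type $\theta$, all $x,x'\in\R_+^A$, and every $\gamma\in(0,1)$,
\[
\UP_\theta(x)\le\frac{\UP_\theta\big((1-\gamma)x'+\gamma R_\theta\big)}{1-\gamma}+\frac{3\|x-x'\|_\infty}{\gamma}.
\]
\end{lemma}

\begin{proof}
We drop $\theta$ and write $d\coloneqq\|x-x'\|_\infty$. Let $a$ be the action chosen at $x$, and let $b$ be the one chosen at $(1-\gamma)x'+\gamma R$. Then
\[
x'_a-c_a\ge x'_b-c_b-2d,\qquad x'_b-c_b+\gamma(R_b-x'_b)\ge x'_a-c_a+\gamma(R_a-x'_a).
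\]
Adding these gives $R_b-x'_b\ge R_a-x'_a-2d/\gamma\ge\UP(x)-3d/\gamma$. It remains to note that $\UP((1-\gamma)x'+\gamma R)=(1-\gamma)(R_b-x'_b)$.
\end{proof}

\subsection{From Integrality Gaps to Hardness}\label{sec:red}

\begin{theorem}\label{thm:gap}
Fix an instance $I$ and $\epsilon>0$. There is a polynomial-time reduction from an \textsf{NP}-hard promise problem to instances $J$ with the same profile as $I$, such that
\begin{itemize}
\item in the positive case, $\OPT(J)\ge\LP(I)-\epsilon$;
\item in the negative case, $\OPT(J)\le\OPT(I)+\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $\epsilon<1$ is rational. Delete the types of probability zero, and then the outcomes that no action can produce. This changes neither the profile, nor $\OPT(I)$, nor $\LP(I)$, and it ensures that
\[
\kappa\coloneqq\min_\omega\max_{\theta,b}\ \mu_\theta F_{\theta,b,\omega}>0 .
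\]
Take $q$, $y_\theta$, and $x^{\theta,a}$ from Lemma~\ref{lem:lp}. Define $\lambda_{\theta,b}(a)\coloneqq x^{\theta,a}_b/(F_\theta q)_b$, so that
\begin{equation}\label{eq:meanone}
\sum_a y_{\theta,a}\,\lambda_{\theta,b}(a)=1\qquad\text{for all }\theta\text{ and }b.
\end{equation}
Let $\Lambda\ge1$ be the largest of the numbers $\lambda_{\theta,b}(a)$, and set
\[
\gamma\coloneqq\frac\epsilon6,\qquad
\eta\coloneqq\frac{\kappa\gamma^2}{8},\qquad
\delta\coloneqq\frac{\gamma^2}{2n\Lambda},\qquad
C\coloneqq\frac{2m}\kappa,\qquad
B\coloneqq\Big\lceil\frac{11C}{\delta^3}\Big\rceil .
\]
We reduce from the problem in Theorem~\ref{thm:lc} with $\xi=B^{-4B}$. All these constants, and $|\Sigma|$, depend only on $I$ and $\epsilon$.

\paragraph{Construction}
A type of $J$ is a triple $(\theta,\ve,h)$. To sample it, draw $\theta\sim\mu$ and an independent view $\ve=(e_1,\dots,e_k)$, with $e_i=(u_i,v)$. Then draw a function $h:\Sigma\to A$ whose values are independent samples from $y_\theta$. The action set is $A$, and action $b$ costs $c_{\theta,b}$.

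The outcomes of $J$ are the \emph{plain} outcomes $\omega\in\Omega$ and the \emph{tagged} outcomes $(\omega,u,\sigma)\in\Omega\times U\times\Sigma$. Both kinds have reward $r_\omega$. When type $(\theta,\ve,h)$ takes action $b$, the outcome is generated as follows.
\begin{enumerate}
\item Independently draw $\omega\sim F_{\theta,b}$, a uniform $i\in\{1,\dots,k\}$, and a uniform $\sigma\in\Sigma$.
\item With probability $\frac{\eta}{\Lambda}\,\lambda_{\theta,b}\big(h(\Pi_{e_i}(\sigma))\big)$, output $(\omega,u_i,\sigma)$. Otherwise, output $\omega$.
\end{enumerate}
Type $(\theta,\ve,h)$ has the same expected rewards and costs as $\theta$, so $J$ has the profile of $I$. There are at most $|\Theta|\,B\,|E|^{B^{2B}}n^{|\Sigma|}$ types, and all probabilities are rationals computable in polynomial time.

Given a contract $p$ for $J$, let $p^0\in\R_+^\Omega$ be its restriction to the plain outcomes, and put
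\[
f^\omega(u,\sigma)\coloneqq\frac{\eta}{\Lambda|\Sigma|}\,p_{(\omega,u,\sigma)} .
\]
The expected payment to type $(\theta,\ve,h)$ for action $b$ is
\begin{equation}\label{eq:pay}
X_b=(1-\eta_b)\,(F_\theta p^0)_b+\sum_{\omega}F_{\theta,b,\omega}\sum_{\tau\in\Sigma}\lambda_{\theta,b}(h(\tau))\,f^\omega_\ve(\tau),
\end{equation}
where $\eta_b\in[0,\eta]$ is the probability that this type and action produce a tag. Thus $\UP_J(p)=\E[\UP_\theta(X)]$, with the expectation taken over the types of $J$.

\paragraph{Overview}
Each label $\tau$ of $v$ carries an independent draw $h(\tau)$ of the lottery in the relaxation. Given a perfect labeling, the principal pays only for tags that project to the correct label. This selects one draw and realizes the lottery. Without a good labeling, her payments are spread over many labels and the draws average out. Then the types that share a view all face, approximately, one ordinary contract of $I$.

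\paragraph{Completeness}
Let $\pi$ satisfy all the edges. Choose $p$ so that $p^0=0$, $f^\omega(u,\pi(u))=q_\omega$, and $f^\omega(u,\sigma)=0$ for $\sigma\ne\pi(u)$. In a view at $v$, the vector $f^\omega_\ve$ equals $q_\omega$ at $\pi(v)$ and zero elsewhere. Writing $a\coloneqq h(\pi(v))$, we obtain from~\eqref{eq:pay} that
\[
X_b=(F_\theta q)_b\,\lambda_{\theta,b}(a)=x^{\theta,a}_b .
\]
Given $\theta$ and $\ve$, the action $a$ has distribution $y_\theta$. Therefore
\[
\UP_J(p)=\sum_\theta\mu_\theta\sum_a y_{\theta,a}\,\UP_\theta(x^{\theta,a})\ge\LP(I)-\epsilon .
\]

\paragraph{Soundness}
Suppose that the value is at most $B^{-4B}$, and let $p$ be an optimal contract for $J$.

We first bound the payments. Since costs lie in $[0,1]$, the chosen action is paid at least $\|X\|_\infty-1$. Hence $\UP_\theta(X)\le2-\|X\|_\infty$, and $\UP_J(p)\ge0$ implies $\E\|X\|_\infty\le2$. For each $\omega$, pick $\theta$ and $b$ with $\mu_\theta F_{\theta,b,\omega}\ge\kappa$. All terms in~\eqref{eq:pay} are non-negative, $\eta\le1/2$, and $\ve$ is independent of $(\theta,h)$. Using~\eqref{eq:meanone}, we get
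\[
2\ge\mu_\theta\,\E[X_b\mid\theta]\ge\kappa\Big(\tfrac12\,p^0_\omega+\E\|f^\omega_\ve\|_1\Big).
\]
Consequently $\|p^0\|_\infty\le4/\kappa$, and $f\coloneqq\sum_\omega f^\omega$ satisfies $\E\|f_\ve\|_1\le C$. Call a view \emph{good} if $\|f_\ve\|_2\le\delta$. By Lemma~\ref{lem:spread}, a view is good with probability at least $1-\delta$.

Fix a good view $\ve$, and define a contract for $I$ by
\[
p^\ve_\omega\coloneqq p^0_\omega+\|f^\omega_\ve\|_1 .
\]
This contract depends on neither $\theta$ nor $h$. Let $Q_{\theta,b}(\tau)\coloneqq\sum_\omega F_{\theta,b,\omega}f^\omega_\ve(\tau)$, so that $0\le Q_{\theta,b}\le f_\ve$. By~\eqref{eq:pay},
\[
X_b-(F_\theta p^\ve)_b=-\eta_b\,(F_\theta p^0)_b+\sum_\tau\big(\lambda_{\theta,b}(h(\tau))-1\big)\,Q_{\theta,b}(\tau).
\]
The first term has absolute value at most $4\eta/\kappa$. Given $\theta$, the variables $\lambda_{\theta,b}(h(\tau))-1$ are independent across $\tau$, with mean zero and variance at most $\Lambda^2$. So the sum has second moment at most $\Lambda^2\delta^2$, and expected absolute value at most $\Lambda\delta$. Bounding the maximum of these $n$ absolute values by their sum gives
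\[
\E\big[\,\|X-F_\theta p^\ve\|_\infty\ \big|\ \ve\,\big]\le\frac{4\eta}\kappa+n\Lambda\delta=\gamma^2 .
\]
Now apply Lemma~\ref{lem:perturb} with $x=X$ and $x'=F_\theta p^\ve$. Conditioned on $\ve$, the type $\theta$ still has distribution $\mu$. Hence
\[
\E[\UP_\theta(X)\mid\ve]\le\frac{\UP_I\big((1-\gamma)p^\ve+\gamma r\big)}{1-\gamma}+3\gamma\le\frac{\OPT(I)}{1-\gamma}+3\gamma\le\OPT(I)+5\gamma .
\]
On the other views, the principal's utility is at most $1$. We conclude that $\OPT(J)\le\OPT(I)+5\gamma+\delta\le\OPT(I)+\epsilon$.
\end{proof}

\subsection{Optimality of the Algorithm}\label{sec:optimal}

\begin{theorem}\label{thm:opt}
Assume $\mathsf P\ne\mathsf{NP}$. If some polynomial-time algorithm achieves a guarantee in the sense of Definition~\ref{def:guar}, then Algorithm~\ref{alg} achieves it too.
\end{theorem}

\begin{proof}
Suppose that $\ALG(I)<\psi_{\mathcal P}(\OPT(I))$ for an instance $I$ with profile $\mathcal P\in\mathcal C$. By continuity, there is a rational $\epsilon>0$ with
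\[
\ALG(I)+\epsilon<\psi_{\mathcal P}(\OPT(I)-\epsilon).
\]
Apply Theorem~\ref{thm:gap} to $\hat I$. By Theorem~\ref{thm:alg}, the resulting instances $J$ have profile $\mathcal P$. They satisfy $\OPT(J)\ge\OPT(I)-\epsilon$ in the positive case, and $\OPT(J)\le\ALG(I)+\epsilon$ in the negative case. Run the assumed algorithm on $J$ and evaluate its contract. The utility exceeds the rational constant $\ALG(I)+\epsilon$ exactly in the positive case, so $\mathsf P=\mathsf{NP}$.
\end{proof}

The proof uses only one profile. Thus the conclusion holds even if the competing algorithm, and the degree of its running time, are tailored to the profile.

\section{Linear versus Tractable Contracts with Few Actions}\label{sec:few}

We now evaluate the tractable benchmark for a given number of actions. Section~\ref{sec:bi} treats bi-approximations, and Section~\ref{sec:fb} treats instances in which almost all the welfare can be extracted.

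\subsection{Bi-Approximation Thresholds}\label{sec:bi}

For $\rho\ge1$, define
\[
g_n(\rho)\coloneqq\sup\big\{\LP(I)/\rho-\OPT(I)\ :\ I\text{ has }n\text{ actions}\big\}.
\]

\begin{corollary}\label{cor:g}
On instances with $n$ actions, Algorithm~\ref{alg} returns a $(\rho,g_n(\rho))$-bi-approximation. For every constant $g<g_n(\rho)$, finding a $(\rho,g)$-bi-approximation on these instances is \textsf{NP}-hard.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:alg} gives $\ALG(I)=\OPT(\hat I)\ge\LP(\hat I)/\rho-g_n(\rho)\ge\OPT(I)/\rho-g_n(\rho)$. If $g<g_n(\rho)$, choose $I$ and $\epsilon>0$ with $(\LP(I)-\epsilon)/\rho-g>\OPT(I)+\epsilon$. A $(\rho,g)$-bi-approximation then separates the two cases of Theorem~\ref{thm:gap}.
\end{proof}

To estimate $g_n$, we move a contract $q$ toward $r$ and follow the agent's utility. For $t\ge0$, let
\[
p_t\coloneqq(1-e^{-t})\,r+e^{-t}q,\qquad
\phi_{q,\theta}(t)\coloneqq\max_a\big\{R_{\theta,a}-c_{\theta,a}-e^{-t}\big(R_{\theta,a}-(F_\theta q)_a\big)\big\}.
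\]
Then $\phi_{q,\theta}(t)\ge0$ is the utility of type $\theta$ under $p_t$. Put $\Phi_q\coloneqq\sum_\theta\mu_\theta\,\phi_{q,\theta}$.

\begin{lemma}\label{lem:envelope}
For $0\le t_1\le t_2$, we have $\Phi_q(t_2)-\Phi_q(t_1)=\int_{t_1}^{t_2}\UP_I(p_t)\,dt\le(t_2-t_1)\,\OPT$.
\end{lemma}

\begin{proof}
Each $\phi_{q,\theta}$ is a maximum of finitely many affine functions of $e^{-t}$. Away from its finitely many breakpoints, its derivative is $e^{-t}(R_{\theta,a}-(F_\theta q)_a)$, where $a$ is the chosen action. This equals $\UP_\theta(F_\theta p_t)$.
\end{proof}

For $q=0$, the contracts $p_t$ are linear and $\Phi_0(0)=0$. Hence
\begin{equation}\label{eq:lin}
W-e^{-t}\le\Phi_0(t)\le t\cdot\LIN\qquad\text{for all }t\ge0 .
\end{equation}
We also need two properties of an optimal solution $(q,y,z)$ of Program~\eqref{lp}. With $\bar W\coloneqq\sum_{\theta,a}\mu_\theta y_{\theta,a}(R_{\theta,a}-c_{\theta,a})\le W$, they are
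\begin{equation}\label{eq:two}
\LP\le\bar W-\Phi_q(0),\qquad (F_\theta q)_a\ge y_{\theta,a}\,c_{\theta,a}.
\end{equation}
For the first, sum~\eqref{lp:ic} over $a$ and maximize over $b$, which gives $\sum_a(z^{\theta,a}_a-y_{\theta,a}c_{\theta,a})\ge\phi_{q,\theta}(0)$. The second follows from $(F_\theta q)_a\ge z_a^{\theta,a}\ge y_{\theta,a}c_{\theta,a}$.

\begin{theorem}\label{thm:rates}
Let $\rho\ge1$.
\begin{enumerate}
\item[(i)] For every $n\ge2$, the least $g$ such that the best linear contract is a $(\rho,g)$-bi-approximation on all instances with $n$ actions is $e^{-\rho}/\rho$.
\item[(ii)] For every $n\ge3$,
\[
\Big(1-\frac1{n-1}\Big)\frac{e^{-\rho}}\rho\ \le\ g_n(\rho)\ \le\ \Big(1-\frac{(1-\rho e^{1-\rho})^2}{n-1}\Big)\frac{e^{-\rho}}\rho .
\]
\item[(iii)] For $\rho>1$, we have $0<g_2(\rho)\le g_3(\rho)$. As $\rho\to\infty$, we have $g_2(\rho)=(1+o(1))\,e^{-\rho-1}/\rho^2$.
\end{enumerate}
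\end{theorem}

\begin{proof}
All the lower bounds come from one family of equal-revenue instances.

\paragraph{Construction}
Fix $0<s\le\delta\le1$. There are two outcomes: failure, with reward $0$, and success, with reward $1$. Action $a_0$ always fails. Each of the other $N\coloneqq n-1$ actions always succeeds and costs $1-w$, where $w$ is the agent's type. The prior is a finite rational distribution on $[0,\delta]$ with $t\Pr[w\ge t]\le s$ for all $t>0$.

Consider the distribution on $[s,\delta]$ with $\Pr[w\ge t]=s/t$. By approximating it from below, we can make $W=\E[w]$ arbitrarily close to
\[
s\big(1+\ln(\delta/s)\big).
\]
We pass to this limit in the bounds below. If a contract pays $1-t$ for success, only types with $w\ge t$ can choose to succeed. Therefore $\OPT\le s$.

\paragraph{Part (i)}
The upper bound is~\eqref{eq:lin} with $t=\rho$. For the lower bound, take $\delta=1$ and $s=e^{-\rho}$, and modify the instance by giving each type her own success outcome. We still have $\LIN\le s$, while paying each type her cost gives $\OPT=W$. In the limit, $\OPT/\rho-\LIN\ge s(1+\rho)/\rho-s=e^{-\rho}/\rho$.

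\paragraph{Part (ii), lower bound}
Take $\delta=1-1/N$. Let $q$ pay $1/N$ for success and $0$ for failure. The lottery of type $w$ picks one of the $N$ successful actions uniformly. It pays $1-w$ for that action, $w/(N-1)$ for each other successful action, and $0$ for $a_0$. Its mean is $F_\theta q$. The picked action is a best response, because $w\le\delta$ implies $w/(N-1)\le1-w$. Hence $\LP=W$. Choosing $s=\delta e^{-\rho}$ gives $g_n(\rho)\ge s(1+\rho)/\rho-s=\delta e^{-\rho}/\rho$.

\paragraph{Part (ii), upper bound}
Take any instance with $n$ actions and an optimal solution $(q,y,z)$. Let $\E$ denote expectation over $\theta\sim\mu$ and $a\sim y_\theta$. Put $K\coloneqq\E[R_{\theta,a}-(F_\theta q)_a]$ and $\bar c\coloneqq\E[c_{\theta,a}]$. A maximum is at least an average, so $\Phi_q(\rho)\ge\bar W-e^{-\rho}K$. By~\eqref{eq:two} and Lemma~\ref{lem:envelope},
\[
\LP\le\Phi_q(\rho)-\Phi_q(0)+e^{-\rho}K\le\rho\cdot\OPT+e^{-\rho}K .
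\]
By~\eqref{eq:two} and the Cauchy--Schwarz inequality,
\[
\E[(F_\theta q)_a]\ge\sum_\theta\mu_\theta\sum_{a\ne a_0}(y_{\theta,a}c_{\theta,a})^2\ge\frac{\bar c^{\,2}}{N}.
\]
Since $N\ge2$, the function $t-t^2/N$ is non-decreasing on $[0,1]$. Moreover, $0\le\bar c\le1-\bar W\le1$. It follows that
\[
K\le\bar W+\bar c-\frac{\bar c^{\,2}}N\le1-\frac{(1-\bar W)^2}{N}.
\]
We may assume $\LP>\rho\cdot\OPT$, as otherwise there is nothing to prove. Then $\LIN\le W/\rho$, and~\eqref{eq:lin} with $t=\rho-1$ gives $\bar W\le W\le\rho e^{1-\rho}\le1$. Substituting this proves the bound.

\paragraph{Part (iii)}
Duplicating an action leaves $\OPT$ unchanged and does not decrease $\LP$, so $g_2\le g_3$. For the lower bound, take $N=1$ and $\delta=1/\rho$. Let $q$ pay $1-\delta$ for success and $0$ for failure. With probability $(1-\delta)/(1-w)$, the lottery of type $w$ pays exactly the cost of the successful action. Otherwise it pays nothing. Thus $\LP\ge(1-\delta)W$. Choosing $s=\delta e^{-\rho'}$ with $\rho'\coloneqq\rho/(1-\delta)=\rho+1+\frac1{\rho-1}$ gives
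\[
g_2(\rho)\ge\frac{s(1+\rho')}{\rho'}-s=\frac{e^{-\rho'}}{\rho\rho'}=(1+o(1))\,\frac{e^{-\rho-1}}{\rho^2}.
\]
The matching upper bound is proved in Appendix~\ref{app}.
\end{proof}

Since $\rho e^{1-\rho}<1$ for $\rho>1$, Algorithm~\ref{alg} has a strictly better guarantee than linear contracts for every fixed $n\ge2$ and $\rho>1$. For fixed $\rho>1$, the advantage is of order $1/n$. On the negative side, $g_2(\rho)>0$ and Corollary~\ref{cor:g} show that every constant multiplicative approximation is \textsf{NP}-hard already with two actions.

\subsection{Approaching the First Best}\label{sec:fb}

With $\rho=1$, the instances in part~(i) show that linear contracts can lose almost $1/e$ even if there are two actions and $\OPT=W$. Algorithm~\ref{alg} avoids this loss with two actions, while no efficient algorithm avoids a constant loss with three.

\begin{theorem}\label{thm:fb}
Let $\epsilon\in(0,1]$, and consider instances with $\OPT\ge W-\epsilon$. With two actions, $\ALG\ge W-3\epsilon^{1/3}$. With three actions and any fixed $\epsilon$, finding a contract of utility at least $W-1/6$ is \textsf{NP}-hard.
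\end{theorem}

The proof is in Appendix~\ref{app}.

\section{Discussion}

Under $\mathsf P\neq\mathsf{NP}$, the worst-case power of efficient contract design is described by one linear program, for every profile. A principal who cares about such guarantees needs only two numbers from each outcome, its reward and its score. Linear contracts use just the first. The score strictly improves the bi-approximation guarantee for every fixed number of actions and every $\rho>1$. The improvement vanishes as the number of actions grows, which agrees with the case that \citet{CMG21} make for linear contracts.

Our optimality statement does not say that Algorithm~\ref{alg} is the best on each individual instance. The reduction adds types and outcomes, so restrictions on the outcome distributions can allow better algorithms, such as the additive approximation scheme of \citet{BCC25} for single-dimensional types. The reduction also relies on all types facing the same contract. We do not know whether a similar characterization holds for menus of deterministic contracts.

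\appendix
\section{Proofs Omitted from Section~\ref{sec:few}}\label{app}

Both proofs use the following notation for an instance with actions $a_0$ and $a_1$. Let $s\coloneqq\OPT$, fix an optimal solution of Program~\eqref{lp} with contract $q$, and let $\E$ denote expectation over $\theta\sim\mu$. For a type $\theta$, write
\[
R_0\coloneqq R_{\theta,a_0},\quad D\coloneqq R_{\theta,a_1}-R_0,\quad c\coloneqq c_{\theta,a_1},\quad y\coloneqq y_{\theta,a_1},\quad w\coloneqq(D-c)^+,
\]
where $t^+\coloneqq\max\{t,0\}$. Then $W=\E[R_0+w]$ and $\bar W\le\E[R_0+yw]$. So~\eqref{eq:two} gives
\begin{equation}\label{eq:lp2}
\LP\le W-\Phi_q(0)-\E[(1-y)w].
\end{equation}
Every type satisfies $\phi_{q,\theta}(t)\ge\phi_{0,\theta}(t)\ge(1-e^{-t})R_0$. If $w>0$, then $(F_\theta q)_{a_1}\ge yc$ also gives
\begin{equation}\label{eq:phi2}
\begin{aligned}
\phi_{0,\theta}(t)&=(1-e^{-t})R_0+\big(w-e^{-t}D\big)^+,\\
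\phi_{q,\theta}(t)&\ge(1-e^{-t})R_0+\big(w-e^{-t}(D-yc)\big)^+,
\end{aligned}
\end{equation}
and in this case $D-yc=w+(1-y)c\ge w$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rates}(iii)]
Fix $T\ge3$. We follow the path that starts at $q$ up to a time $t\in[0,T]$, and the path of linear contracts afterwards. Lemma~\ref{lem:envelope} and~\eqref{eq:lin} give
\[
\Phi_q(t)-\Phi_q(0)\le st,\qquad W-\Phi_0(t)\le s(T-t)+e^{-T}.
\]
Adding these and averaging over $t$, we obtain
\begin{equation}\label{eq:switch}
W-\Phi_q(0)+\frac1T\int_0^T\big(\Phi_q(t)-\Phi_0(t)\big)\,dt\le sT+e^{-T}.
\end{equation}

For a type with $w>0$, let $d\coloneqq\ln\frac{D}{D-yc}\ge0$ and $H(t)\coloneqq(w-e^{-t}D)^+$. The function $H$ vanishes on $[0,d]$. By~\eqref{eq:phi2},
\[
\int_0^T\big(\phi_{q,\theta}-\phi_{0,\theta}\big)\,dt\ge\int_0^T\big(H(t+d)-H(t)\big)\,dt=\int_T^{T+d}H(t)\,dt\ge wd-e^{-T}.
\]
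Set $d\coloneqq0$ when $w=0$. Combining this bound with~\eqref{eq:lp2} and~\eqref{eq:switch} yields
\begin{equation}\label{eq:penalty}
\LP\le sT+\Big(1+\frac1T\Big)e^{-T}-\E\Big[w\Big(1-y+\frac dT\Big)\Big].
\end{equation}

Call a type \emph{thin} if $0<w\le D/T^2$. Such a type has $e^{-d}=(w+(1-y)c)/D\le T^{-2}+1-y$. The function $e^{-d}+d/T$ is minimized at $d=\ln T$, so
\[
1-y+\frac dT\ \ge\ \zeta\coloneqq\frac{1+\ln T}{T}-\frac1{T^2}>0 .
\]
We next bound the welfare that does not come from thin types. Let $t_0\coloneqq\ln(2T^2)$. A type with $w>0$ that is not thin has $\phi_{0,\theta}(t_0)\ge w/2$. Hence these types contribute at most $2\Phi_0(t_0)\le2st_0$ to $\E[w]$. The zero contract shows that $\E[R_0]\le s$. So the thin types contribute at least $W-s(1+2t_0)\ge\LP-s(1+2t_0)$ to $\E[w]$.

The integrand of the expectation in~\eqref{eq:penalty} is non-negative, so the expectation is at least $\zeta\,(\LP-s(1+2t_0))$. Rearranging,
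\[
\LP\le\rho_T\,s+\Big(1+\frac1T\Big)e^{-T},\qquad\text{where}\quad
\rho_T\coloneqq\frac{T+\zeta(1+2t_0)}{1+\zeta}=T-1-\ln T+o(1).
\]
The quantity $\rho_T$ is continuous in $T$ and does not depend on the instance. For large $\rho$, choose $T$ with $\rho_T=\rho$. Then $T=\rho+1+\ln\rho+o(1)$, and
\[
g_2(\rho)\le\frac{(1+1/T)\,e^{-T}}{\rho}=(1+o(1))\,\frac{e^{-\rho-1}}{\rho^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fb}]
Let $I$ have two actions and satisfy $\OPT(I)\ge W-\epsilon$. We apply the notation above to $\hat I$. By Theorem~\ref{thm:alg}, this instance has the same $W$, and it satisfies $s=\ALG(I)$ and $\LP\ge W-\epsilon$. Thus~\eqref{eq:lp2} gives $\Phi_q(0)\le\epsilon$ and $\E[(1-y)w]\le\epsilon$.

Set $t\coloneqq\epsilon^{1/3}$ and $\gamma\coloneqq1-e^{-t}\in[t-t^2/2,\,t]$. By~\eqref{eq:phi2} when $w>0$, and directly when $w=0$,
\[
\phi_{q,\theta}(t)\ge\gamma R_0+\big(\gamma w-(1-y)\big)^+\ge\gamma(R_0+w)-\sqrt{\gamma w(1-y)} .
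\]
Jensen's inequality gives $\Phi_q(t)\ge\gamma W-\sqrt{t\epsilon}$. By Lemma~\ref{lem:envelope},
\[
st\ge\gamma W-\sqrt{t\epsilon}-\epsilon\ge tW-\tfrac12t^2-t^2-t^3 ,
\]
so $s\ge W-3t$.

For three actions, use the construction for the lower bound in Theorem~\ref{thm:rates}(ii), with $\delta=1/2$ and $s=1/(2e)$. It has $\OPT\le s$ and $\LP=W$, and $W$ can be made arbitrarily close to $2s$. Since $s>0.18$, we can fix such an instance with $W-\OPT>0.18$. Apply Theorem~\ref{thm:gap} with error $\min\{\epsilon,0.01\}$. The resulting instances have three actions and the same $W$. Positive instances satisfy $\OPT\ge W-\epsilon$, while negative ones satisfy $\OPT<W-0.17<W-1/6$. An algorithm that earns $W-1/6$ under the promise would tell them apart.
\end{proof}

\end{document}
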